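\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prep}{\mathcal{P}_{\mathrm{Replay}}}
\newcommand{\ppool}{\mathcal{P}_{\mathrm{Pool}}}

\title{Private Online Convex Optimization:\\ Optimal Regret in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private online convex optimization, $n$ users arrive one at a time, each is served a $d$-dimensional model, and the sequence of models must be $(\eps,\delta)$-differentially private. The optimal regret is known when the users are i.i.d.\ or the losses are linear. For arbitrary streams of Lipschitz convex losses, the known upper and lower bounds differ by polynomial factors. We give an algorithm with regret $\tilde O(\sqrt n+(dn)^{1/3}/\eps^{2/3})$, which also runs in the fully interactive shuffle model. We prove that this rate is optimal up to logarithmic factors whenever it is nontrivial and $d\ge\eps n$, even with a trusted curator. Privacy therefore makes online convex optimization polynomially harder than its stochastic and linear versions. For long streams we give a second algorithm with regret $\tilde O(\sqrt n+d/\eps)$, whose cost of privacy has no polynomial dependence on $n$.
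\end{abstract}

\section{Introduction}

In online convex optimization, a learner publishes a parameter $\theta_t\in\Theta\subset\R^d$, and user $t$ then reveals a convex loss $\ell_t$. The learner's regret is its total loss minus that of the best fixed parameter. Nothing is assumed about where the users come from, so the framework suits deployments in which the population changes during training. When losses are sensitive, the published parameters should satisfy differential privacy~\cite{DMNS06}.

The cost of this constraint is well understood for i.i.d.\ users. Up to logarithms, a central curator can attain excess population loss $1/\sqrt n+\sqrt d/(\eps n)$, and this is optimal~\cite{BST14,BFTT19}. Cheu, Joseph, Mao, and Peng~\cite{CJMP22} replace the curator by a shuffler and process users in batches as they arrive. Their gradient descent protocol has privacy term $d^{1/4}/\sqrt{\eps n}$, which they improve to $d^{1/3}/(\eps n)^{2/3}$ by smoothing and acceleration.

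That improvement relies on every batch having the same distribution. On arbitrary streams in high dimension, the best average regret we are aware of is still the $d^{1/4}/\sqrt{\eps n}$ of DP-FTRL~\cite{ST13,KMSTTX21}, and the best lower bound is the i.i.d.\ one. This leaves open whether a private learner needs the i.i.d.\ assumption at all. We show that it does. We also show that $d^{1/3}/(\eps n)^{2/3}$, the rate that Cheu et al.\ obtain with the assumption, is the optimal average regret in high dimension without it.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a noisy gradient method with regret $\tilde O(\sqrt n+(dn)^{1/3}/\eps^{2/3})$ in every dimension (Theorem~\ref{thm:replay}). It touches the data only through noisy sums, so it is also a fully interactive shuffle protocol (Corollary~\ref{cor:shuffle}).
\item We prove a matching lower bound for all $(\eps,\delta)$-private algorithms when $\eps n\le d\le\eps^2n^2$ and $\delta\le n^{-5}$ (Theorem~\ref{thm:lower}). For example, when $d=n$ and $\eps=1$, the optimal regret was known to lie between $n^{1/2}$ and $n^{3/4}$. It is $\tilde\Theta(n^{2/3})$.
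\item We give an algorithm with regret $\tilde O(\sqrt n+d/\eps)$ (Theorem~\ref{thm:pool}). This is optimal up to logarithms in every fixed dimension, and it shows that some restriction on $d$ in the previous item is necessary.
\end{enumerate}
Table~\ref{tab} collects the bounds. They concern expected regret on streams fixed in advance. We do not determine the dependence on $d$ when $d<\eps n$: there the privacy term lies between $d^{2/3}/\eps$ and $d/\eps$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Upper bound & Lower bound (Thm.~\ref{thm:lower})\\
\hline
$\eps n\le d\le \eps^2n^2$ & $(dn)^{1/3}/\eps^{2/3}$ (Thm.~\ref{thm:replay}) & $(dn)^{1/3}/\eps^{2/3}$\\
\hline
$\sqrt{\eps n}\le d\le\eps n$ & $(dn)^{1/3}/\eps^{2/3}$ (Thm.~\ref{thm:replay}) & $d^{2/3}/\eps$\\
\hline
$d\le\sqrt{\eps n}$ & $d/\eps$ (Thm.~\ref{thm:pool}) & $d^{2/3}/\eps$\\
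\hline
\end{tabular}
\caption{Regret due to privacy, without the additive $\sqrt n$, logarithms, Lipschitz constant, and diameter. The earlier upper bound is $\min\{d^{1/4}\sqrt{n/\eps},\ \sqrt d\,n^{1/3}/\eps^{2/3}\}$, and the earlier lower bound is $\sqrt d/\eps$.}
\label{tab}
\end{table}

\subsection{Additional Related Work}
Jain, Kothari, and Thakurta~\cite{JKT12} introduced private online convex optimization. DP-FTRL adds noise to gradient sums using the binary tree mechanism~\cite{DNPR10,CSS11}. For linear losses, Agarwal and Singh~\cite{AS17} observed that this noise acts as a harmless perturbation; with Gaussian noise their argument gives regret $\tilde O(\sqrt n+\sqrt d/\eps)$. We use their observation inside our second algorithm. The same regret is attainable for i.i.d.\ convex losses~\cite{AFKT23a}.

The work closest to ours uses algorithms that rarely change their prediction~\cite{AFKT23a,AKST23}. Its strongest bound is $\tilde O(\sqrt n+\sqrt d\,n^{1/3}/\eps^{2/3})$, due to Asi, Koren, Liu, and Talwar~\cite{AKLT24}, who also prove a lower bound for a family of such algorithms in the experts problem. Our second algorithm uses the same regularized Gibbs distributions as~\cite{AKST23,AKLT24}. When some parameter has zero loss on every user, Asi et al.~\cite{AFKT23b} obtain regret $\tilde O(d^{3/2}/\eps)$, and $\tilde O((dn)^{1/3}/\eps^{2/3})$ if the losses are also smooth. We make neither assumption.

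Our first algorithm is a Langevin method, a class studied for offline private optimization in~\cite{GTU23}. Its analysis combines the Wasserstein calculation of Durmus, Majewski, and Miasojedow~\cite{DMM19} with an induction in the style of Nesterov's estimate sequences~\cite{Nes04}. Shalev-Shwartz and Singer~\cite{SS07} showed, without privacy, that an online learner may safely revisit old losses.

Our lower bound uses the fingerprinting method~\cite{BUV14} in its score form~\cite{CWZ21}, which was applied to Gaussian covariances in~\cite{KMS22}. The hard stream extends the classical orthogonal-examples lower bound for online classification with a margin.

\section{Preliminaries}

\paragraph{Online Convex Optimization.} The set $\Theta\subset\R^d$ is closed and convex with diameter $D$. Each user's record is a convex $L$-Lipschitz loss $\ell_t:\Theta\to\R$. Norms are Euclidean for vectors and spectral for matrices, and $\nabla$ denotes a subgradient.

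\begin{definition}
An \emph{online algorithm} publishes $\theta_t\in\Theta$ as a randomized function of $\ell_1,\dots,\ell_{t-1}$. Its \emph{regret} on a fixed stream is $\E\sum_{t=1}^n\ell_t(\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta)$.
\end{definition}

\paragraph{Differential Privacy.} We assume $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{definition}[\cite{DMNS06}]
An online algorithm is \emph{$(\eps,\delta)$-differentially private} (DP) if, for any two streams differing in one loss, the laws $P,P'$ of $(\theta_1,\dots,\theta_n)$ satisfy $P(Z)\le e^\eps P'(Z)+\delta$ for every event $Z$.
\end{definition}

An algorithm is \emph{$\mu$-GDP} if testing $P$ against $P'$ is at least as hard as testing $\N(0,1)$ against $\N(\mu,1)$.

\begin{fact}[\cite{DRS22,BS16}]\label{fact:gdp}
Adding $\N(0,\sigma^2I)$ to a function of sensitivity $S$ is $(S/\sigma)$-GDP. The adaptive composition of $\mu_j$-GDP algorithms is $(\sum_j\mu_j^2)^{1/2}$-GDP. A $\mu$-GDP algorithm is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP.
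\end{fact}

From now on,
\[
\mu=\frac{\eps}{\sqrt{8\ln(1/\delta)}},\qquad \Lambda=\ln(en),
\]
so that $\mu$-GDP implies $(\eps,\delta)$-DP.

\paragraph{Shuffle Privacy.} In a \emph{fully interactive shuffle protocol}~\cite{CJMP22}, the analyzer repeatedly chooses a set of users and receives their randomized messages in uniformly random order. The whole transcript must be DP. Online, the analyzer may choose only users who have already arrived, and users know their arrival times.

\paragraph{Wasserstein Distance.} Let $W$ be the 2-Wasserstein distance and $\mathcal H(\nu)=\int\nu\ln\nu$ the negative entropy. For a function $f$ we write $f(\nu)=\E_{w\sim\nu}f(w)$. If $f$ is $G$-Lipschitz, then $|f(\nu)-f(\nu')|\le G\,W(\nu,\nu')$.

\begin{fact}[\cite{Tal96}]\label{fact:tal}
If $\nu_0=\N(0,I/c)$, then $\KL(\pi\|\nu_0)\ge\frac c2W^2(\pi,\nu_0)$ for every $\pi$.
\end{fact}

\begin{fact}[\cite{DMM19}]\label{fact:heat}
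Let $\nu,\pi$ have finite second moments, let $\mathcal H(\pi)<\infty$, and let $\nu'=\nu*\N(0,2aI)$. Then $2a(\mathcal H(\nu')-\mathcal H(\pi))\le W^2(\nu,\pi)-W^2(\nu',\pi)$.
\end{fact}

\section{Upper Bounds}\label{sec:upper}

We describe both algorithms after rescaling so that $L=D=1$, $0\in\Theta$, and $\ell_t(0)=0$. Appendix~\ref{app:upper} contains the proofs.

\subsection{Noisy Gradient Descent with Replay}\label{sec:replay}

A learner that reacts quickly to new users must add noise to hide them, and nonsmooth losses charge for that noise. Our algorithm removes the noise again by taking small gradient steps on all earlier losses. These steps also pull against the recent movement of the iterate, and we compensate by giving the newest batch a larger weight.

First extend each loss to $\R^d$ by
\[
f_t(w)=\min_{\theta\in\Theta}\{\ell_t(\theta)+\|w-\theta\|\}+\operatorname{dist}(w,\Theta).
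\]
This function is convex and $2$-Lipschitz. It equals $\ell_t$ on $\Theta$, and $\ell_t(\Pi_\Theta w)\le f_t(w)$, where $\Pi_\Theta$ is projection. Split the stream into $k=\lceil n/b\rceil$ batches of size $b$, padding with zero losses, and let $B_i$ be the sum of $f_t$ over batch $i$. The algorithm takes $m$ steps after each batch. For a step $s$ with $(i-1)m\le s<im$, put $\Delta_s=B_i/m$. Let $F_s=\sum_{v<s}\Delta_v$.

\begin{algorithm}[ht]
\caption{$\prep$, noisy gradient descent with replay}
\begin{algorithmic}[1]
\Require Batch size $b\le n$
\State Set $\tau=1/\sqrt k$, $\lambda=b\sqrt k$, $\beta=d\Lambda/\lambda$, $m=n^4$, and $h=\tau/m$
\State Draw $w_0\sim\N(0,I/(\beta\lambda))$ and set $\bar w\gets w_0$
\For{$i=1,\dots,k$}
\State Publish $\Pi_\Theta\bar w$ for every user in batch $i$
\For{$s=(i-1)m,\dots,im-1$}
\State $w_{s+1}\gets(1-h)w_s-\frac1\lambda\big(h\nabla F_s(w_s)+\nabla\Delta_s(w_s)\big)+\N\big(0,\frac{2h}{\beta\lambda}I\big)$
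\EndFor
\State $\bar w\gets\frac1m\sum_{s=(i-1)m+1}^{im}w_s$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:replay}
There is an $(\eps,\delta)$-DP online algorithm that evaluates $\mathrm{poly}(n)$ subgradients of the extended losses and has regret
\[
O\left(DL\sqrt n+\frac{DL\,\big(dn\Lambda\ln(1/\delta)\big)^{1/3}}{\eps^{2/3}}\right).
\]
\end{theorem}

The algorithm is $\prep$ with a suitable $b$; we have not optimized $m$. Each loss has weight about $1/\tau$ for one batch and weight $1$ for at most $k$ batches. Its squared privacy cost is thus proportional to $1/\tau+k\tau=2\sqrt k$, whereas drawing a fresh sample for each batch would cost $k$. The regret proof does not require the iterates to mix. It maintains a quadratic lower bound, in Wasserstein distance, on the regularized cumulative loss.

\begin{corollary}\label{cor:shuffle}
A fully interactive $(\eps,\delta)$-shuffle private protocol with $\mathrm{poly}(n,d,1/\delta)$ discrete messages attains the regret of Theorem~\ref{thm:replay}.
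\end{corollary}

\subsection{Long Streams}\label{sec:pool}

The privacy cost of $\prep$ grows with $n$ because old losses are used again and again. Our second algorithm periodically discards them. It pays for each restart with negative regret collected earlier.

The algorithm draws a small pool of parameters from a Gibbs distribution and privately follows the best member of the pool. It draws a new pool once the members' cumulative losses have spread apart. For $v\in\R^M$ with sorted entries $v_{(1)}\le\dots\le v_{(M)}$, define $\spr(v)=v_{(M/2)}-v_{(M/10)}$. We use two known tools.

\begin{fact}[\cite{GLL22}]\label{fact:gll}
If $V,V'$ are $c$-strongly convex on a convex set and $V-V'$ is $G$-Lipschitz, then the densities proportional to $e^{-V}$ and $e^{-V'}$ on that set are at least as hard to distinguish as $\N(0,1)$ and $\N(G/\sqrt c,1)$.
\end{fact}

\begin{fact}[\cite{DNPR10,CSS11}]\label{fact:tree}
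For a stream of at most $n$ vectors in $[-1,1]^M$, the Gaussian binary tree mechanism releases all prefix sums online and is $O(\sqrt M\Lambda/\sigma)$-GDP. Its errors are independent of the stream. After padding with fresh noise, each error, including that of the empty prefix, has law $\N(0,\sigma^2I)$.
\end{fact}

We call this mechanism a \emph{counter}. Below, $C$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{$\ppool$, Gibbs pools with restarts}
\begin{algorithmic}[1]
\Require Learning rate $\beta\le1/50$
\State Set $\Gamma=1/(10\beta)$, $\sigma=\Gamma/(C\sqrt\Lambda)$, $M=10\lceil C\Lambda\rceil$, and $K=\lceil100d\Lambda\rceil$
\For{each epoch, until the stream ends}
\For{segment $1,\dots,K$}
\State Let $F$ be the sum of the losses seen so far in this epoch
\State Draw $u_1,\dots,u_M$ independently from $\pi\propto\exp(-\beta F(\theta)-\frac d2\|\theta\|^2)$ on $\Theta$
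\State Start two independent counters
\Repeat
\State Publish the $u_j$ whose coordinate in the first counter is smallest
\State Receive $\ell_t$ and give $(\ell_t(u_1),\dots,\ell_t(u_M))$ to both counters
\Until{the second counter's output has $\spr\ge3\Gamma/2$}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pool}
For a suitable $\beta$, the algorithm $\ppool$ is $(\eps,\delta)$-DP and has regret
\[
O\left(DL\sqrt n\,\Lambda^{3/2}+\frac{DL\,d\Lambda^3\sqrt{\ln(1/\delta)}}{\eps}\right).
\]
\end{theorem}

The proof uses the fact that a convex function has a light lower tail under a log-concave distribution (compare~\cite{PV18}). Consequently, when a segment ends, the best pool member has beaten the exponential weights benchmark by $\Omega(1/\beta)$. After $K$ segments these gains cover the $O(d\Lambda/\beta)$ regret of that benchmark.

\section{Lower Bound}\label{sec:lower}

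\begin{theorem}\label{thm:lower}
Let $\Theta\subset\R^d$ be a Euclidean ball of diameter $D$, and let $\delta\le n^{-5}$. Every $(\eps,\delta)$-DP online algorithm has, on some stream of convex $L$-Lipschitz losses, regret
\[
\Omega\left(DL\sqrt n+\frac{DL}{\Lambda^{O(1)}}\min\left\{n,\ \frac{(dn)^{1/3}}{\eps^{2/3}},\ \frac{d^{2/3}}{\eps}\right\}\right).
\]
\end{theorem}

The theorem also applies to shuffle protocols, since their published parameters are DP. The proof is in Appendix~\ref{app:lower}.

The hard stream has $k$ blocks. In block $i$, a hinge loss asks for margin about $1/\sqrt k$ along a new secret direction. A private learner can achieve these margins only by spreading its predictions over many directions. The hinge also prevents it from making up for some blocks by overshooting in others.

A small fraction of users additionally charge $\|A\theta\|$, where the rows of $A$ are Gaussian with a secret covariance. Half of the dimensions are almost free of charge, so one fixed comparator achieves all the margins at almost no cost. A private learner cannot find many of these cheap directions. To ensure this, the eigenvalues of the covariance decrease gradually, which lets us fingerprint the rotation between each pair of adjacent eigenspaces. We use one covariance for each dyadic value of the number of directions.

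\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proofs for Section~\ref{sec:replay}}

Fix the stream and let $\nu_s$ be the law of $w_s$. Throughout, $\pi$ ranges over laws with $\KL(\pi\|\nu_0)<\infty$. This includes each $\nu_s$, which is a Gaussian convolution with finite second moment. Define
\[
\cF_s(\pi)=F_s(\pi)+\tfrac1\beta\KL(\pi\|\nu_0)
=F_s(\pi)+\tfrac\lambda2\E_\pi\|w\|^2+\tfrac1\beta\mathcal H(\pi)+\text{const}.
\]
We begin with a single step.

\begin{lemma}\label{lem:step}
With $\zeta=400$, for every $s<km$ and every $\pi$,
\[
\tfrac\lambda2W^2(\nu_{s+1},\pi)\le(1-h)\tfrac\lambda2W^2(\nu_s,\pi)+h\big[\cF_s(\pi)-\cF_s(\nu_{s+1})\big]+\Delta_s(\pi)-\Delta_s(\nu_{s+1})+h\zeta.
\]
\end{lemma}
\begin{proof}
Let $U_s=F_s+\Delta_s/h$ and $V=U_s+\frac\lambda2\|\cdot\|^2$. The update adds Gaussian noise to $w^+=w_s-\frac h\lambda\nabla V(w_s)$. Since $V$ is $\lambda$-strongly convex, every $y$ satisfies
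\[
\tfrac\lambda2\|w^+-y\|^2\le(1-h)\tfrac\lambda2\|w_s-y\|^2+h[V(y)-V(w_s)]+\tfrac{h^2}{2\lambda}\|\nabla V(w_s)\|^2.
\]
Take expectations under an optimal coupling of $w_s\sim\nu_s$ and $y\sim\pi$. Then apply Fact~\ref{fact:heat} to the law of $w^+$ with $a=h/(\beta\lambda)$. This gives the lemma with $\zeta$ replaced by
\begin{equation}\label{eq:err}
\tfrac h{2\lambda}\E\|\nabla V(w_s)\|^2+V(\nu_{s+1})-V(\nu_s).
\end{equation}

It remains to bound~\eqref{eq:err}. We have $1\le\lambda\le2n$ and $\beta\lambda\ge d$, and each $U_v$ has Lipschitz constant at most $2n+2b/\tau\le6n$. Unrolling the update writes each iterate as a vector of norm at most $6n/\lambda$ plus a centered Gaussian with covariance at most $2I/(\beta\lambda)$. Hence $\nabla V(w_s)$ and $\nabla V(w_{s+1})$ have root mean square norm at most $12n+\sqrt2\lambda\le15n$. Similarly, $w_{s+1}-w_s$ has root mean square norm at most $15nh+\sqrt{2h}\le17n\sqrt h$. By convexity and Cauchy--Schwarz, \eqref{eq:err} is at most $113n^2h+255n^2\sqrt h$. This is below $400$ because $h\le n^{-4}$.
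\end{proof}

Define numbers $A_s,e_s$ by $A_0=e_0=0$ and
\begin{equation}\label{eq:A}
e_{s+1}=\cF_s(\nu_{s+1})-A_s,\qquad A_{s+1}=A_s+\Delta_s(\nu_{s+1})+he_{s+1}-h\zeta.
\end{equation}
Let $E_s(\pi)=\cF_s(\pi)-A_s-\frac\lambda2W^2(\nu_s,\pi)$.

\begin{lemma}\label{lem:inv}
For all $s$ and $\pi$ we have $E_{s+1}(\pi)\ge(1-h)E_s(\pi)\ge0$. Moreover, $e_s\ge0$ and $E_s(\nu_s)\le e_s+\zeta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:A}, $A_{s+1}=(1-h)A_s+h\cF_s(\nu_{s+1})+\Delta_s(\nu_{s+1})-h\zeta$. Since $\cF_{s+1}=\cF_s+\Delta_s$, Lemma~\ref{lem:step} rearranges to $E_{s+1}(\pi)\ge(1-h)E_s(\pi)$. Fact~\ref{fact:tal} gives $E_0\ge0$, so every $E_s$ is nonnegative. In particular $e_{s+1}\ge E_s(\nu_{s+1})\ge0$. Finally, $E_0(\nu_0)=0$ and $E_{s+1}(\nu_{s+1})=(1-h)e_{s+1}+h\zeta$.
\end{proof}

The recursion~\eqref{eq:A} evaluates each batch at iterates computed after that batch is seen. The next lemma shows that the extra terms $e_s$ pay for most of the resulting delay.

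\begin{lemma}\label{lem:delay}
For $0\le s\le(k-1)m$, let $\omega_s=\max_{s\le u\le s+m}W(\nu_s,\nu_u)$. Then
\[
2b\,\omega_s\le\tau(e_s+2\zeta)+8b^2/\lambda.
\]
\end{lemma}
\begin{proof}
Let $u$ attain the maximum. Lemma~\ref{lem:inv} gives $E_u(\nu_s)\ge(1-h)^mE_s(\nu_s)\ge(1-\tau)E_s(\nu_s)$. Therefore
\begin{align*}
\tfrac\lambda2\omega_s^2
&=E_s(\nu_s)-E_u(\nu_s)+\sum_{v=s}^{u-1}\big[\Delta_v(\nu_s)-(A_{v+1}-A_v)\big]\\
&\le\tau(e_s+\zeta)+\sum_{v=s}^{u-1}\big[\Delta_v(\nu_s)-\Delta_v(\nu_{v+1})+h\zeta\big]
\le\tau(e_s+2\zeta)+2b\,\omega_s.
\end{align*}
The last step holds because each $\Delta_v$ is $(2b/m)$-Lipschitz. Now use $\frac\lambda2\omega_s^2\ge4b\,\omega_s-8b^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
Let $b=\lceil(40d\Lambda/(\mu^2\sqrt n))^{2/3}\rceil$. If $b>n$, the claimed bound is $\Omega(n)$ and a constant prediction suffices. Otherwise run $\prep$, computing each subgradient as a weighted sum of the users' subgradients.

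\emph{Privacy.} Suppose a loss has weight $a$ in $U_s$. Then step $s$ has sensitivity $4ah/\lambda$ and variance $2h/(\beta\lambda)$, so its squared GDP parameter is $8a^2h\beta/\lambda$. The weight is at most $1+1/\tau\le2/\tau$ for $m$ steps and at most $1$ otherwise. The squared parameters sum to at most
\[
\frac{8\beta}\lambda\Big(\frac4\tau+k\tau\Big)=\frac{40d\Lambda}{b^2\sqrt k}\le\frac{40d\Lambda}{b^{3/2}\sqrt n}\le\mu^2.
\]
By Fact~\ref{fact:gdp}, the entire sequence of iterates is $(\eps,\delta)$-DP.

\emph{Regret.} For $i\ge2$, convexity bounds the expected loss on batch $i$ by
\[
\frac1m\sum_sB_i(\nu_s)\le\frac1m\sum_s\big[B_i(\nu_{s+m})+2b\,\omega_s\big],
\]
where $(i-2)m<s\le(i-1)m$. The loss on the first batch is at most $B_1(\nu_0)\le\frac1m\sum_{s=1}^mB_1(\nu_s)+2b\,\omega_0$. Sum these bounds and apply Lemma~\ref{lem:delay} and~\eqref{eq:A}. The total expected loss is at most
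\[
\sum_{s=1}^{km}\big[\Delta_{s-1}(\nu_s)+he_s\big]+2k\tau\zeta+\frac{8kb^2}\lambda
=A_{km}+3\zeta\sqrt k+8\lambda.
\]
Lemma~\ref{lem:inv} gives $A_{km}\le\cF_{km}(\pi)$ for every $\pi$. Take $\pi=\N(\theta^*,I/(n^2\beta\lambda))$, where $\theta^*$ is the best parameter. Then $F_{km}(\pi)\le\sum_t\ell_t(\theta^*)+2$, and
\[
\tfrac1\beta\KL(\pi\|\nu_0)\le\tfrac\lambda2+\tfrac{d\ln n}\beta\le\tfrac{3\lambda}2.
\]
The regret is therefore $O(\lambda)=O(\sqrt{bn})=O(\sqrt n+(dn\Lambda/\mu^2)^{1/3})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shuffle}]
Run $\prep$ with parameters $(\eps,\delta/2)$. Each step needs a sum of bounded vectors from the $n'\le n$ users present, plus Gaussian noise of a known variance $\sigma^2$ per coordinate. We use the unary encoding of~\cite{CJMP22}. For an integer $N$, define $\kappa$ by $\frac29\kappa^2n'N=\sigma^2$. In each coordinate, each user rounds their summand to a multiple of $\kappa$, converts it by a public shift to a nonnegative integer, and adds a $\mathrm{Bin}(N,1/3)$ variable. The user sends that many ones, padded with zeros to a fixed length and labeled by the coordinate.

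The analyzer adds independent uniform noise on $[-\frac12,\frac12)$ to each total, then recenters and rescales. The totals can be recovered from these estimates, so the shuffled messages are a post-processing of the estimates. By the local central limit theorem for the binomial distribution, each estimate is within total variation distance $O(n/\sqrt N)$ of the exact sum plus $\N(0,\sigma^2)$. This bound includes the rounding error, which is at most $n\kappa$.

There are $dkm$ estimates. For $N=\mathrm{poly}(n,d,1/\delta)$, the whole execution is thus within distance $\delta/(8n)$ of the Gaussian one. This adds $O(1)$ to the regret and at most $(1+e^\eps)\delta/8\le\delta/2$ to the second privacy parameter.
\end{proof}

\subsection{Proofs for Section~\ref{sec:pool}}

We first bound the loss of following the first counter.

\begin{lemma}\label{lem:ftpl}
Let $a_1,\dots,a_T\in\R^M$ be fixed, with $\max_ja_{tj}-\min_ja_{tj}\le\omega$ for all $t$, and let $v_t=a_1+\dots+a_t$. Suppose $j_t$ indexes the smallest coordinate of $v_{t-1}+\xi_t$, where each $\xi_t$ has law $\N(0,\sigma^2I)$. Then
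\[
\E\sum_ta_{tj_t}\le\min_jv_{Tj}+\sigma\sqrt{2\ln M}+T\sqrt M\omega^2/\sigma.
\]
\end{lemma}
\begin{proof}
Let $\psi(v)=\E\min_j(v_j+\xi_j)$ with $\xi\sim\N(0,\sigma^2I)$. Its gradient is the law of the minimizing index. This law is unchanged by adding a constant to all coordinates, so it moves by at most $\sqrt M\omega/\sigma$ in total variation along the segment from $v_{t-1}$ to $v_t$. Hence $\E a_{tj_t}\le\psi(v_t)-\psi(v_{t-1})+\sqrt M\omega^2/\sigma$. Sum over $t$, using $\psi(v_T)\le\min_jv_{Tj}$ and $\psi(0)\ge-\sigma\sqrt{2\ln M}$.
\end{proof}

The next lemma supplies the negative regret.

\begin{lemma}\label{lem:quant}
Let $\pi$ be log-concave on $\Theta$, let $g$ be convex and continuous, and let $q(p)$ be the $p$-quantile of $g$ under $\pi$. Put $\Phi=-\frac1\beta\ln\E_\pi e^{-\beta g}$. If $q(.45)-q(.15)\le2\Gamma$, then $\Phi\ge q(.05)-\Gamma/8$. If also $q(.55)-q(.05)\ge\Gamma$, then $\Phi\ge q(.05)+0.3\,\Gamma$.
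\end{lemma}
\begin{proof}
For $a\in[0,1]$, the Pr\'ekopa--Leindler inequality and convexity of $g$ give $\pi\{g\le aq(p)+(1-a)q(p')\}\ge p^a(p')^{1-a}$. So $z\mapsto q(e^z)$ is convex. Its average slope on $[\ln.15,\ln.45]$ is at most $2\Gamma/\ln3\le2\Gamma$. Therefore $q(p)\ge q(.05)-2\Gamma\ln(.05/p)$ for $p\le.05$. Since $\beta\Gamma=0.1$,
\[
\E_\pi e^{-\beta(g-q(.05))}\le\int_0^{.05}(.05/p)^{0.2}\,dp+0.5+0.45\,e^{-\beta(q(.55)-q(.05))}.
\]
The integral equals $0.0625$. The right side is at most $1.0125$ under the first hypothesis and at most $0.97$ under both. Take logarithms and multiply by $-1/\beta=-10\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $\beta=c\min\{\mu/\Lambda^2,\ d/\sqrt{n\Lambda}\}$, where the constant $c>0$ is small in terms of $C$.

\emph{Privacy.} Fix a user $t$ and condition on the execution before $\ell_t$ arrives. This determines the user's epoch, segment, and pool. The loss is used by two counters and by at most $KM$ later Gibbs samples. We may regard the two counters as running to the end of the stream, since stopping them is post-processing. By Facts~\ref{fact:gdp}, \ref{fact:gll}, and~\ref{fact:tree}, the total GDP parameter is
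\[
O\big(\sqrt M\Lambda/\sigma+\beta\sqrt{KM/d}\big)=O(\beta\Lambda^2)\le\mu.
\]

\emph{A good event.} Condition on the execution before a segment that begins at time $t_0$. For each $t\ge t_0$, let $g_t=\ell_{t_0}+\dots+\ell_t$, let $q_t$ be its quantile function under $\pi$, and let $v_t=(g_t(u_j))_j$. With probability at least $1-n^{-2}$, the following hold for all $t\ge t_0$:
\begin{enumerate}
\item $q_t(.45)-q_t(.15)\le\spr(v_t)\le q_t(.55)-q_t(.05)$ and $\min_jv_{tj}\le q_t(.05)$;
\item every coordinate of the second counter has error at most $\Gamma/10$;
\item $\max_j\ell_t(u_j)-\min_j\ell_t(u_j)\le\omega$, where $\omega=O(\sqrt{\Lambda/d})$.
\end{enumerate}
For the first item, write $g_t(u_j)$ as $q_t$ of a uniform variable and apply Hoeffding's inequality to the order statistics. The second is a Gaussian tail bound. The third is concentration of Lipschitz functions under the $d$-strongly log-concave law $\pi$.

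There are at most $n$ segments, so failure of these events adds $O(1)$ to the regret. Condition on all pools and on the noise of all second counters, and suppose the events hold. This fixes the segments. It does not affect the noise of the first counters, which influences only the published parameters.

\emph{One segment.} One user changes $\spr(v_t)$ by at most $1\le\Gamma/5$. The stopping rule and item 2 then give $\spr(v_t)\le2\Gamma$ at the end of every segment. They give $\spr(v_t)\ge\Gamma$ if the segment is complete, meaning that the stopping rule ended it. Let $\Phi$ be as in Lemma~\ref{lem:quant} for the segment's total loss. We have $\sigma\sqrt{2\ln M}\le\Gamma/10$ for large $C$. By item 1 and Lemmas~\ref{lem:ftpl} and~\ref{lem:quant}, the expected loss on a complete segment of length $T$ is at most
\[
\Phi-\Gamma/5+T\sqrt M\omega^2/\sigma.
\]
For the last segment, which may be incomplete, replace $-\Gamma/5$ by $\Gamma/4$.

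\emph{One epoch.} Let $F$ be the epoch's total loss and $\pi_0\propto e^{-d\|\theta\|^2/2}$ its initial distribution. The values $\Phi$ telescope to $-\frac1\beta\ln\E_{\pi_0}e^{-\beta F}$. Let $\theta^*$ be the best parameter for the whole stream. The set $(1-\frac1n)\theta^*+\frac1n\Theta$ has $\pi_0$-measure at least $n^{-d}e^{-d/2}$, and $F\le F(\theta^*)+1$ on it. So the values $\Phi$ sum to at most
\[
F(\theta^*)+2d\Lambda/\beta=F(\theta^*)+20d\Lambda\Gamma\le F(\theta^*)+K\Gamma/5.
\]
In an epoch with $K$ complete segments, their gains cancel the term $K\Gamma/5$. Only the last epoch can have fewer. The regret is therefore
\[
O\Big(K\Gamma+\frac{n\sqrt M\omega^2}\sigma\Big)=O\Big(\frac{d\Lambda}\beta+\frac{n\beta\Lambda^2}d\Big)=O\Big(\frac{d\Lambda^3}\mu+\sqrt n\,\Lambda^{3/2}\Big).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

By rescaling, we may take $\Theta$ to be the unit ball and allow $6$-Lipschitz losses. The symbol $\lesssim$ hides absolute constants. The main step is the following lemma.

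\begin{lemma}\label{lem:core}
There is an absolute constant $H_0$ with the following property. Let $H\ge\max\{H_0,\log_2n\}$ be an integer, and suppose $\sqrt d\le\eps n\le d/H^{16}$ and $\delta\le n^{-5}$. Then every $(\eps,\delta)$-DP online algorithm has regret $\Omega(H^{-13/3}(dn)^{1/3}\eps^{-2/3})$ on some stream.
\end{lemma}

\subsection{The Hard Stream}

Let $n_0=\sqrt d/\eps$. The hypotheses give $n\ge n_0\ge\sqrt d\ge H^{16}$. Let $k=2^J$ be the least power of two with
\begin{equation}\label{eq:k}
k^{3/2}\ge H^{13}(n/n_0)^2.
\end{equation}
Since $(n/n_0)^2\le\eps n/H^{16}$, we have $k\le2\min\{n,d\}/H^2$ and $J\le H$. For $0\le s\le J$, set
\[
b=\Big\lfloor\frac nk\Big\rfloor,\qquad\gamma=\frac1{2\sqrt k},\qquad r_s=2^s,\qquad N_s=\frac{\sqrt{r_s}\,n_0}{H^8},\qquad\rho_s=\frac{H^4\gamma n}{N_s}.
\]
Then $kb\ge n/2$ and $\sum_sN_s\le n$. Also $1/n\le1/\sqrt d\lesssim\gamma/H$.

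\paragraph{Secrets.} Draw $g_1,\dots,g_k\sim\N(0,I/d)$ and uniformly random orthogonal matrices $O_0,\dots,O_J$, all independently. Let $m=\lfloor d/(4H^2)\rfloor$. Split the columns of each $O_s$ into $H+1$ groups, of sizes $m_1=\dots=m_H=m$ and $m_{H+1}=d-Hm$. Let $P_{s,j}$ project onto the span of group $j$, and define
\[
\Sigma_s=\sum_{j=1}^{H+1}4^{1-j}P_{s,j}.
\]

\paragraph{Users.} The stream consists of $k$ blocks of $b$ users, followed by zero losses. Given the secrets, records are independent. A user $t$ in block $i$ holds a vector $z_t\sim\N(g_i,I/d)$ and, independently, a label and a $d\times d$ matrix $A_t$. With probability $N_s/n$ the label is $s$ and the rows of $A_t$ are independent $\N(0,\Sigma_s/d)$ vectors. With the remaining probability there is no label and $A_t=0$. The loss is
\[
\ell_t(\theta)=(\gamma-\ip{z_t}\theta)_++\|A_t\theta\|.
\]
To make the losses $6$-Lipschitz, we delete the first term if $\|z_t\|>3$ and the second if $\|A_t\|>3$. The algorithm runs on these truncated losses, so it is DP as a function of the records. By Gaussian tail bounds, the expected supremum over $\Theta$ of the deleted terms is $e^{-\Omega(d)}\lesssim\gamma/H$. We may therefore evaluate the algorithm on the untruncated losses, at a total cost of $O(\gamma n/H)$.

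\begin{lemma}\label{lem:comp}
$\E\min_{\theta\in\Theta}\sum_t\ell_t(\theta)\lesssim\gamma n/H$.
\end{lemma}
\begin{proof}
Let $V$ be the intersection of the ranges of $P_{s,H+1}$ over all $s$. It has dimension at least $d-(J+1)Hm\ge d/2$ and is independent of the $g_i$. We have $k\le d/100$. By the standard bound for Gaussian matrices, with probability $1-e^{-\Omega(d)}$ the map $\theta\mapsto(\ip{g_i}\theta)_{i\le k}$ on $V$ has all $k$ singular values at least $1/2$. In that event some $\theta^*\in V$ of norm at most $2\gamma\sqrt k=1$ satisfies $\ip{g_i}{\theta^*}=\gamma$ for all $i$. Its expected loss per user is at most $1/\sqrt d+2^{-H}\lesssim\gamma/H$. Outside that event use $\theta^*=0$, which has loss $\gamma$ per user.
\end{proof}

Let $y_i$ be the average of the parameters published during block $i$, and let $\mathcal L$ be the algorithm's expected total loss. Given the secrets, $\theta_t$ is independent of record $t$. Given also the label $s$, we have $\E\|A_t\theta\|\ge\frac12\|\Sigma_s^{1/2}\theta\|\ge\frac12\|P_{s,1}\theta\|$ for fixed $\theta$. Jensen's inequality gives
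\begin{equation}\label{eq:L}
\mathcal L\ge b\sum_{i=1}^k\E(\gamma-\ip{g_i}{y_i})_++\frac14\sum_{s=0}^JN_sc_s,
\qquad\text{where } c_s=\frac1k\sum_{i=1}^k\E\|P_{s,1}y_i\|.
\end{equation}

\subsection{What a Private Algorithm Can Learn}

We start with a standard fingerprinting inequality.

\begin{lemma}\label{lem:fp}
Suppose the records are independent. Let $Y$ be a vector-valued function of the output of an $(\eps,\delta)$-DP algorithm, with $\|Y\|\le v$. Let $S$ be a mean-zero function of one record, with $\E|\ip uS|\le\alpha$ for all unit vectors $u$. Then
\[
|\E\ip YS|\le2v\Big(\eps\alpha+\sqrt{\delta\,\E\|S\|^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $Y'$ be the result when that record is replaced by an independent copy. Then $\E\ip{Y'}S=0$ and $\E|\ip{Y'}S|\le v\alpha$. Let $p,p'$ be densities of $(Y,S)$ and $(Y',S)$ with respect to a common measure. We have
\[
|p-p'|\le(e^\eps-1)p'+(p-e^\eps p')_++(e^{-\eps}p'-p)_+.
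\]
By privacy the last two terms each have mass at most $\delta$, and they are bounded by $p$ and $p'$ respectively. Integrate the absolute inner product against this inequality. Use $e^\eps-1\le2\eps$ on the first term and Cauchy--Schwarz on the other two.
\end{proof}

We apply this lemma conditionally on the secrets, once for each kind of secret.

\begin{lemma}\label{lem:mean}
If $w$ is a function of the published parameters with $\|w\|\le v$, then $\E\ip{g_i}w\le4vb/n_0$.
\end{lemma}
\begin{proof}
Let $t$ range over block $i$. The mean of $g_i$ given all records is $\sum_tz_t/(b+1)$, and $w$ is independent of $g_i$ given the records. Hence $\E\ip{g_i}w=\sum_t\E\ip{z_t-g_i}w$. Apply Lemma~\ref{lem:fp} to each term, with $\alpha=1/\sqrt d$ and $\E\|S\|^2=1$, and use $\sqrt\delta\le1/n_0$.
\end{proof}

\begin{lemma}\label{lem:flag}
If $Q$ is a symmetric matrix determined by the published parameters, with $\|Q\|_F\le\sqrt{r_s}$, then
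\[
\E\tr Q\le\frac dm\,\E\tr(P_{s,1}Q)+O(r_s/H^3).
\]
\end{lemma}
\begin{proof}
Fix $j\le H$. Take a column $o_u$ of $O_s$ in group $j$ and a column $o_v$ in group $j+1$. Replace them by $o_u\cos\phi+o_v\sin\phi$ and $o_v\cos\phi-o_u\sin\phi$, and generate the records from the rotated matrix. This preserves the law of $O_s$, so $\E[o_u^\top Qo_v]$ does not depend on $\phi$.

We differentiate this expectation at $\phi=0$, which is valid because $Q$ is bounded and the densities are Gaussian. For a record with label $s$, let $\xi_{lu}$ be the coordinate of row $l$ of $A_t$ along $o_u$, divided by its standard deviation. These are independent standard Gaussians. Adjacent groups have standard deviations in ratio $2$, so the derivative of the record's log density is
\[
S_t(u,v)=\mathbf 1\{\text{user $t$ has label $s$}\}\cdot\Big(2-\frac12\Big)\sum_{l=1}^d\xi_{lu}\xi_{lv}.
\]
Setting the derivative of the expectation to zero gives
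\[
\E\big[o_u^\top Qo_u-o_v^\top Qo_v\big]=\sum_t\E\big[(o_u^\top Qo_v)\,S_t(u,v)\big].
\]
Let $a_j=\E\tr(P_{s,j}Q)/m_j$. Summing over $u$ and $v$ yields
\[
m_jm_{j+1}(a_j-a_{j+1})=\sum_t\E\ip Y{S_t},
\]
where $Y=(o_u^\top Qo_v)_{u,v}$ has Frobenius norm at most $\sqrt{r_s}$.

Given the secrets, $S_t$ has mean zero. Given also the label $s$, its entries are uncorrelated with variance $9d/4$. So Lemma~\ref{lem:fp} applies with $\alpha=\frac32\sqrt d\,N_s/n$ and $\E\|S_t\|_F^2\le\frac94d^3$. It gives
\[
m^2|a_j-a_{j+1}|\lesssim\sqrt{r_s}\big(\eps N_s\sqrt d+n\sqrt\delta\,d^{3/2}\big)\lesssim\frac{r_sd}{H^8},
\]
where we used $n\sqrt{\delta d}\le n^{-1/2}\le H^{-8}$. Since $m\ge d/(8H^2)$, summing over $j$ shows that $\max_ja_j\le a_1+O(r_s/(dH^3))$. Finally, $\E\tr Q=\sum_jm_ja_j\le d\max_ja_j$.
\end{proof}

\subsection{From Small Loss to Small Dimension}

We next show that if $c_s$ is small, then most of the $y_i$ lie near a subspace of dimension $r_s$ that is known before block $i$ begins.

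\begin{lemma}\label{lem:subspace}
For each $s$ there are subspaces $U_{s,1},\dots,U_{s,k}$ of dimension at most $r_s$, with $U_{s,i}$ determined by $y_1,\dots,y_{i-1}$, such that
\[
\frac1k\sum_{i=1}^k\Pr\big[\operatorname{dist}(y_i,U_{s,i})>2\rho_s\big]\lesssim\frac{N_sc_s}{H\gamma n}+\frac1{H^2}.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_s$, $P=P_{s,1}$, and $\eta=r_s/k\le1$. Start with $M_0=\rho^2I$. Call $i$ a \emph{miss} if $y_i^\top M_{i-1}^{-1}y_i>1$. On a miss, set $v_i=\sqrt\eta\,y_i/(y_i^\top M_{i-1}^{-1}y_i)^{1/2}$; otherwise set $v_i=0$. Let $M_i=M_{i-1}+v_iv_i^\top$. Each miss multiplies the determinant by $1+\eta$. If $X$ is the number of misses, then
\begin{equation}\label{eq:det}
\eta X/2\le\ln\det(M_k/\rho^2)\le\eta k=r_s.
\end{equation}

Let $U_{s,i}$ be spanned by the eigenvectors of $M_{i-1}$ with eigenvalue above $e\rho^2$. By~\eqref{eq:det}, it has dimension at most $r_s$. If $i$ is not a miss, then $\operatorname{dist}(y_i,U_{s,i})\le\sqrt e\,\rho\le2\rho$. So it suffices to bound $\E X/k$.

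Define $Q=I-\rho^2M_k^{-1}=\sum_iM_k^{-1}v_iv_i^\top$. If the eigenvalues of $M_k/\rho^2$ are $1+x$, those of $Q$ are $x/(1+x)$. Since $\rho\ge1/(2n)$, we have $0\le x\le k/\rho^2\le4n^3$. Hence
\[
\frac x{1+x}\le\ln(1+x)\le\frac x{1+x}\big(1+\ln(1+x)\big)\lesssim H\,\frac x{1+x}.
\]
With~\eqref{eq:det}, this gives $\|Q\|_F^2\le\tr Q\le r_s$ and $X/k\lesssim H\tr Q/r_s$.

Next, $\|Pv_i\|\le\sqrt\eta\,\|Py_i\|$ and $\|M_k^{-1}v_i\|^2\le\rho^{-2}v_i^\top M_{i-1}^{-1}v_i\le\eta/\rho^2$. Therefore
\[
\E\tr(PQ)\le\sum_i\E\,\|Pv_i\|\,\|M_k^{-1}v_i\|\le\frac{r_sc_s}\rho.
\]
Lemma~\ref{lem:flag} now gives $\E X/k\lesssim H^3c_s/\rho+H^{-2}$. Substitute $\rho=H^4\gamma n/N_s$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We show that $\mathcal L\ge\gamma n/4$. We may assume $\mathcal L\le\gamma n$, so that $\sum_sN_sc_s\le4\gamma n$ by~\eqref{eq:L}. Let $I_i$ be the indicator that $\operatorname{dist}(y_i,U_{s,i})\le2\rho_s$ for every $s$. Summing Lemma~\ref{lem:subspace} over $s$ gives
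\begin{equation}\label{eq:I}
\frac1k\sum_i\E I_i\ge1-O(1/H).
\end{equation}

Fix $i$, and let $\Pi_s$ project onto $U_{0,i}+\dots+U_{s,i}$. This projection has rank at most $2r_s$. It depends only on parameters published before block $i$, so it is independent of $g_i$, and $\E\|\Pi_sg_i\|\le\sqrt{2r_s/d}$. Decompose
\[
y_i=\Pi_0y_i+\sum_{s=1}^J(\Pi_s-\Pi_{s-1})y_i+(y_i-\Pi_Jy_i).
\]
When $I_i=1$, the term indexed by $s$ has norm at most $2\rho_{s-1}$. The vector $w=I_i(y_i-\Pi_Jy_i)$ is a function of the published parameters and has norm at most $2\rho_J$. Applying Lemma~\ref{lem:mean} to $w$ and Cauchy--Schwarz to the other terms,
\begin{align*}
\E\big[I_i\ip{g_i}{y_i}\big]
&\lesssim\frac1{\sqrt d}+\sum_{s=1}^J\rho_{s-1}\sqrt{\frac{r_s}d}+\frac{b\rho_J}{n_0}\\
&\lesssim\frac\gamma H+\gamma H^{13}\,\frac{\eps n}d+\gamma H^{12}\,\frac{(n/n_0)^2}{k^{3/2}}
\lesssim\frac\gamma H.
\end{align*}
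The last step uses $\eps n\le d/H^{16}$ and~\eqref{eq:k}. Combining this with~\eqref{eq:L} and~\eqref{eq:I},
\[
\mathcal L\ge b\sum_i\E\big[I_i(\gamma-\ip{g_i}{y_i})\big]\ge kb\gamma\big(1-O(1/H)\big)\ge\gamma n/4
\]
when $H_0$ is large. The comparator of Lemma~\ref{lem:comp} and the truncation together cost $O(\gamma n/H)$. So the regret, averaged over streams, is $\Omega(\gamma n)=\Omega(H^{-13/3}n^{1/3}n_0^{2/3})$. Some fixed stream attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e_1$ be a unit vector. Losses $\pm\ip{e_1}\theta$ with independent uniform signs force regret $\Omega(\sqrt n)$, even without privacy. This also settles the case $n=1$.

For $n\ge2$, let $n'=\min\{n,\lfloor1/\eps\rfloor\}$. Consider the two streams whose first $n'$ losses are all $\ip{e_1}\theta$ or all $-\ip{e_1}\theta$, followed by zeros. By group privacy their output laws are $(1,en'\delta)$-indistinguishable, so their total variation distance is bounded away from $1$. One of the two streams therefore has regret $\Omega(\min\{n,1/\eps\})$.

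Let $H=\lceil\max\{H_0,\log_2n\}\rceil$. If $\min\{\sqrt d,\eps n\}<2H^{16}$, the last bound is within a factor $H^{O(1)}$ of the minimum in the theorem. Otherwise there are three cases.
\begin{enumerate}
\item If $\eps n<\sqrt d$, use losses that depend on only $\lfloor\eps^2n^2\rfloor$ coordinates. Lemma~\ref{lem:core} gives regret $n/H^{O(1)}$.
\item If $\sqrt d\le\eps n\le d/H^{16}$, apply Lemma~\ref{lem:core} directly.
\item If $\eps n>d/H^{16}$, apply Lemma~\ref{lem:core} to the first $\lfloor d/(\eps H^{16})\rfloor$ users and give the others zero loss. The regret is at least $d^{2/3}/(\eps H^{O(1)})$.
\end{enumerate}
The worst-case regret is at least the larger of the nonprivate and private bounds, and hence at least half their sum.
\end{proof}

\end{document}
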